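# Optimal Recovery Of The Data Distribution From A Consistency Model Under General Data Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model is trained to be nearly constant along the trajectories of the probability flow ODE, and existing theory bounds the error of particular samplers built from it. We ask how well *any* procedure can recover the target from the trained network. We assume only that the target has bounded support and that the self-consistency error is at most $\epsilon$ per unit time. Under these assumptions, the known Wasserstein bounds for multistep sampling are $O(\epsilon\log\frac1\epsilon)$ for the Ornstein–Uhlenbeck process and $\tilde O(\sqrt\epsilon)$ for the variance exploding process. We show that, on fine training grids and in every dimension, the optimal errors are $\Theta(\epsilon\log\log\frac1\epsilon)$ and $\epsilon\log^{\Theta(1)}\frac1\epsilon$. The upper bounds extrapolate the laws of one-step samples to infinite noise. The lower bounds exhibit two targets that share one network. For continuous-time models, we also give a data-free, polynomial-time calibration of the input noise, after which a single network evaluation attains these rates in any fixed dimension.

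## 1 Introduction

Diffusion models generate data by following a differential equation from noise back to the target distribution (Song et al., 2021). Consistency models replace this computation by a network that sends each point of a trajectory to its origin (Song et al., 2023). Training penalizes changes of the network along trajectories. At inference time, the network is applied to Gaussian noise, possibly followed by further rounds of noising and denoising.

Chen, Zhang, Oertell and Sun (2025) analyzed this multistep sampler with no regularity assumption on the target or the network. Let $\epsilon$ be the self-consistency error per unit time. For targets in the unit ball, their $W_2$ bound is of order $\epsilon\log(1/\epsilon)$ for the Ornstein–Uhlenbeck (OU) process, and about $\sqrt\epsilon$ for the variance exploding (VE) process. Both are larger than $\epsilon$. The excess might be information that is missing from the network, or information that the sampler fails to use. We therefore ask:

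> *How accurately does an approximately self-consistent network determine the distribution it was trained on?*

Three obstacles stand in the way of an answer.

**No noise level is good on its own.** The network error at time $t$ can be $\epsilon t$, which favors small $t$. But at small $t$ the correct input law is unknown. Take the uniform law on $\{0,1\}$ and signal-to-noise ratio $z$. Gaussian input misplaces mass of order $z$, and this costs $\sqrt z$ in $W_2$ even with the exact consistency function.

**Wasserstein errors cannot be subtracted.** Combining noise levels to cancel a bias produces signed measures. However, $W_2(P+\lambda,Q+\lambda)$ can be far smaller than $W_2(P,Q)$, because $\lambda$ may bridge a gap in the support.

**A lower bound must cover all noise levels at once.** To defeat every procedure, one network must be nearly constant along two different flows at all times. This includes the region where it jumps between clusters.

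### 1.1 Our contributions

Write $L=\log(1/\epsilon)$, and let $\Delta\tau$ be the spacing of the training grid.

**Theorem 1** (informal, see Corollaries 1 and 2). *For targets in the unit ball of $\mathbb R^d$, the best worst-case $W_2$ error obtainable from the network obeys the following bounds, up to absolute constants.*

| | Multistep bound of Chen et al. (2025) | Upper bound, $\Delta\tau\le1$ | Upper bound, $\Delta\tau\le(12L)^{-2}$ | Lower bound, every grid |
|---|---|---|---|---|
| OU | $\epsilon L$ | $\epsilon\sqrt L$ | $\epsilon\log L$ | $\epsilon\log L$ |
| VE | $\tilde O(\sqrt\epsilon)$ | $\epsilon L^4$ | $\epsilon L^{5/2}$ | $\epsilon L^{1/2}$ |

**Recovery by extrapolation.** Our estimator uses only the laws of ordinary one-step samples at several noise levels. Each of these laws can be at distance $1/\mathrm{polylog}(1/\epsilon)$ from the target. Together they determine it to within $\tilde O(\epsilon)$.

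**An efficient one-step sampler.** For a differentiable network trained in continuous time, we freeze the network and minimize its consistency residual over the *input distribution*. This is a convex problem that needs no data. The resulting one-step sampler has error $O(\epsilon\log(dL))$ for OU and $O(\epsilon L^2\sqrt{d+L})$ for VE. The Lipschitz constant of the network affects only the running time.

**A lower bound for all samplers.** Error $O(\epsilon)$ is impossible for both processes, even with unlimited computation and full knowledge of the network.

### 1.2 Related work

Lyu et al. (2023) bound the error of one-step and multistep sampling for Lipschitz networks. Jain et al. (2025) obtain KL guarantees for models that map between two arbitrary times. Spagnoletti et al. (2026) show how later steps attenuate earlier errors when the exact or learned denoiser is stable in $W_2$. The closest work is Chen et al. (2025), whose assumption we adopt because it involves no stability constant. All of these papers analyze a given sampler. We know of no earlier result on the best error over all procedures.

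The mismatch between Gaussian noise and the true noisy marginal is well known, and it has been corrected using data (for example, Everaert et al., 2023). Our correction is computed from the network alone.

Several of our tools have precedents. Gatmiry, Chen and Salim (2026) use posterior moments to bound high-order time derivatives of the score along the flow, independently of dimension. Lemma 1 applies this technique to a likelihood ratio. Richardson extrapolation of laws appears in Talay and Tubaro (1990), and Lemma 6 is a standard norming-set argument (Jetter et al., 1999). Lemma 3 is related to the comparison between $W_2$ and a negative Sobolev norm (Peyre, 2018). Our convex program uses density and flux variables in the manner of Benamou and Brenier (2000).

## 2 Preliminaries

The target $P$ is supported in the closed unit ball $B\subset\mathbb R^d$, and $\gamma$ is the standard Gaussian measure. The letters $c,C$ denote positive absolute constants. We take $\epsilon$ below a small absolute constant.

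**Forward process.** At time $t$, a data point is scaled by $\alpha_t$ and perturbed by $\mathcal N(0,\sigma_t^2I)$. We assume that $z(t)=\alpha_t/\sigma_t$ decreases from $\infty$ to $0$ and has a continuous derivative $\dot z<0$. Its inverse is $t(z)$. The two main examples are

$$
\text{OU: }\ t(z)=\tfrac12\log(1+z^{-2}),\ \ |\dot z|=z+z^3;\qquad \text{VE: }\ t(z)=1/z,\ \ |\dot z|=z^2 .
$$

**Probability flow.** Let $X\sim P$ and $G\sim\gamma$ be independent. In the variable $y=x/\sigma_t$, the noisy marginal is the law of $zX+G$. Its density with respect to $\gamma$ is

$$
r_z(y)=\int e^{z\,x\cdot y-z^2|x|^2/2}\,P(dx).
$$

The probability flow ODE becomes

$$
\frac{dY_z}{dz}=m_z(Y_z),\qquad m_z(y)=\mathbb E[X\mid zX+G=y],\qquad Y_z\sim r_z\gamma. \tag{1}
$$

The field $m_z$ is smooth and bounded by one, so the flow extends to $z=0$. The derivative of $Y_z/z$ has $L^2$ norm at most $\sqrt d/z^2$. Hence $X_*=\lim_{z\to\infty}Y_z/z$ exists in $L^2$ and has law $P$. In the original variables, the trajectory is $x_t=\sigma_tY_{z(t)}$, with $x_0=X_*$.

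**Consistency models.** A network is a Borel map $\hat f(x,t)$, $0\le t\le T$, with $\hat f(x,0)=x$ and $\hat f(x,t)\in B$ for $t>0$. Projecting onto $B$ never increases the consistency loss. We write $F_z(y)=\hat f(\sigma_{t(z)}y,t(z))$. The usual one-step sampler at level $z$ has law $F_z\#\gamma$, where $\#$ denotes pushforward.

**Noise operator.** For $0\le z\le1$, let $U_zh(y)=\mathbb E\,h(zy+\sqrt{1-z^2}\,G)$. This operator multiplies the Hermite component of degree $n$ by $z^n$. Set

$$
\mathcal H=\Big\{h\in L^2(\gamma):\int h\,d\gamma=0,\ \|h\|_{L^2(\gamma)}\le2\Big\}.
$$

The function $h_*=r_1-1$ satisfies $r_z=1+U_zh_*$. It belongs to $\mathcal H$, because $\int r_1^2\,d\gamma=\mathbb Ee^{X\cdot X'}\le e$ for an independent copy $X'$ of $X$.

**Performance metric.** For finite nonnegative measures of equal mass, $W_2^2$ is the minimal quadratic transport cost. We write $\|\cdot\|_1$ for the total variation norm. For measures on $B$ and coefficients $c_j\ge0$,

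$$
W_2^2\Big(\sum_j c_j\mu_j,\sum_j c_j\nu_j\Big)\le\sum_j c_jW_2^2(\mu_j,\nu_j),\qquad W_2^2(\mu,\nu)\le2\|\mu-\nu\|_1. \tag{2}
$$

## 3 Main results

Our starting point is the assumption of Chen et al. (2025). In their notation, $\epsilon=\epsilon_{\rm cm}/\Delta\tau$.

**Assumption 1** (approximate self-consistency). *For consecutive points of the grid $\tau_i=i\Delta\tau$ in $[0,T]$,*

$$
\|\hat f(x_{\tau_{i+1}},\tau_{i+1})-\hat f(x_{\tau_i},\tau_i)\|_{L^2}\le\epsilon\,\Delta\tau .
$$

We call $z(\tau_i)$, $i\ge1$, a *training level*. As those authors observe, the triangle inequality gives

$$
\|F_z(Y_z)-X_*\|_{L^2}\le\epsilon\,t(z)\qquad\text{at every training level }z. \tag{3}
$$

### 3.1 Guarantee for extrapolation

A *rule of order $k\ge1$* consists of finitely many nodes $z_j>0$ and real weights $c_j$ such that $\sum_jc_jp(z_j)=p(0)$ for all polynomials of degree less than $k$. Its norm is $\Lambda=\sum_j|c_j|\ge1$.

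Given probability measures $\mu_j$ on $B$, define

$$
\mu^\pm=\sum_j\max(\pm c_j,0)\,\mu_j,\qquad \mathcal E(Q)=W_2(Q+\mu^-,\mu^+). \tag{4}
$$

The *extrapolation estimator* $\hat P_{\rm ex}$ takes $\mu_j=F_{z_j}\#\gamma$ and minimizes $\mathcal E$ over probability measures $Q$ on $B$. A minimizer exists by compactness.

**Theorem 2** ($W_2$ error of extrapolation). *There is an absolute constant $C_0\ge18$ with the following property. Under Assumption 1, for every rule of order $k$ whose nodes are training levels in $[a,w]$,*

$$
W_2(\hat P_{\rm ex},P)\le C\Lambda\Big(\underbrace{\epsilon\,t(a)}_{\rm(i)}+\underbrace{(C_0\sqrt k\,w)^{k/2}}_{\rm(ii)}\Big).
$$

Term (i) is the network error at the noisiest level used. Term (ii) is what remains of the input mismatch. For $k=1$ it is the square-root bias described in the introduction. For $k\asymp L$ it falls below $\epsilon$ already at $w\asymp L^{-1/2}$.

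### 3.2 Guarantee for calibrated one-step sampling

Theorem 2 makes no claim about computation. To obtain an efficient sampler we use the continuous-time form of the consistency loss (Song et al., 2023; Lu and Song, 2025).

**Assumption 2** (continuous-time self-consistency). *The map $(z,y)\mapsto F_z(y)$ is $C^1$, and $\|\hat f(x_t,t)-\hat f(x_{t'},t')\|_{L^2}\le\epsilon|t-t'|$ for all $t,t'\in[0,T]$.*

For a sufficiently small absolute constant $c_0$, set

$$
k=\lceil2L\rceil,\qquad A=\sqrt d+2\sqrt k+2,\qquad w=c_0/A,\qquad a=w/(8k^2). \tag{5}
$$

Each $h\in\mathcal H$ gives candidate input densities $\rho_z=1+U_zh$. Define

$$
\mathcal R_h(z,y)=\dot z\Big(\rho_z\,\partial_zF_z+\nabla F_z\,\frac{\nabla\rho_z}{z}\Big)(y),\qquad
\mathcal L(h)=\mathbb E\big[\mathbf 1_{|y|\le A}\,|\mathcal R_h(z(t),y)|^2\big], \tag{6}
$$

where $t$ is uniform on $[t(w),t(a)]$ and $y\sim\gamma$ is independent of $t$. The residual $\mathcal R_h$ is affine in $h$, so $\mathcal L$ is convex.

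Algorithm 1 in Appendix A minimizes $\mathcal L$ by stochastic gradient descent. It then feeds the fitted input law to $F_w$. Let $\hat P_{\rm cal}$ be the output law given the fitted $h$. Let $K\ge1$ bound $|\dot z|(|\partial_zF_z|+\|\nabla F_z\|_{\rm op})$ for $a\le z\le w$ and $|y|\le A$.

**Theorem 3** ($W_2$ error of calibrated sampling). *Suppose Assumption 2 holds and $T\ge t(a)$. Then*

$$
\big(\mathbb E\,W_2^2(\hat P_{\rm cal},P)\big)^{1/2}\le C\epsilon\,(1+t(a)).
$$

*With $n=\lceil(K/\epsilon)^4\rceil$, calibration uses $O(n)$ products of a vector with the network's Jacobian or its transpose, and $O(n^2d)$ further real operations. Each sample then costs one network evaluation and $O(nd)$ expected real operations.*

### 3.3 Lower bound for all samplers

**Theorem 4** (two targets, one network). *For each of the OU and VE processes and every $d\ge1$, there are targets $P,Q$ on $B$ and one network that satisfies Assumption 2 for both targets and every $T$, such that*

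$$
W_2(P,Q)\ge c\,\epsilon\log L\quad\text{(OU)},\qquad W_2(P,Q)\ge c\,\epsilon\sqrt L\quad\text{(VE)}.
$$

Assumption 2 implies Assumption 1 on every grid. A procedure whose only input is the network behaves identically for the two targets. For one of them, its expected error is therefore at least $W_2(P,Q)/2$.

### 3.4 Case studies

Let $\mathfrak M$ be the infimum, over all procedures that map a network to a distribution, of the worst $W_2$ error over pairs $(P,\hat f)$ satisfying Assumption 1. In each upper bound below, $T$ is assumed to be at least a sufficiently large constant times the factor multiplying $\epsilon$.

**Case study 1: the OU process.**

**Corollary 1.** *If $\Delta\tau\le(12L)^{-2}$, then*

$$
c\,\epsilon\log\log(1/\epsilon)\le\mathfrak M\le C\,\epsilon\log\log(1/\epsilon).
$$

*For every $\Delta\tau\le1$, we have $\mathfrak M\le C\epsilon\sqrt L$. Under Assumption 2, Algorithm 1 has error $O(\epsilon\log(dL))$.*

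On fine grids, a training horizon of order $\log\log(1/\epsilon)$ is thus enough. A longer horizon improves the minimax error by at most a constant factor.

**Case study 2: the VE process.**

**Corollary 2.** *If $\Delta\tau\le(12L)^{-2}$, then $c\,\epsilon L^{1/2}\le\mathfrak M\le C\epsilon L^{5/2}$. For every $\Delta\tau\le1$, we have $\mathfrak M\le C\epsilon L^4$. Under Assumption 2, Algorithm 1 has error $O(\epsilon L^2\sqrt{d+L})$.*

The multistep bounds for OU and VE differ by a power of $\epsilon$. The optimal errors differ only by logarithmic factors.

## 4 Technical overview

**The bias is nearly polynomial.** Feeding $\rho_z\gamma$ to the network amounts to reweighting the true trajectories by $H_z=\rho_z(Y_z)/r_z(Y_z)$. The endpoint $X_*$ may depend discontinuously on the noise, but it does not depend on $z$. The bias depends on $z$ only through $H_z$, and we show that $H_z$ is close in $L^1$ to a polynomial whose value at zero is one. A rule of high order therefore removes the bias.

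**Cancellation.** Outside a rare event, $H_z$ is bounded. The negative part of the extrapolation is then close to a measure dominated by a multiple of $P$. Such a measure cannot bridge gaps in the support, and it can be cancelled from both arguments of $W_2$.

**Calibration.** If $\mathcal L(h)$ is small, the output laws for the inputs $\rho_z\gamma$ hardly change over $[a,w]$. Extrapolating a nearly constant family returns that constant. Since extrapolation also returns $P$, all these output laws are close to $P$. The fitted $h$ need not be close to $h_*$.

**Lower bound.** We take a target with two clusters. By time $t$, the network can blur the boundary between them over mass $\epsilon^2t^2$. This hides a flux of mass $\epsilon^2t$ per unit time across the boundary. We perturb the target so that its flow sustains such a flux until $z\asymp L^{-1/2}$. The transferred mass is of order $\epsilon^2t(L^{-1/2})^2$, and its square root is the lower bound.

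## 5 Conclusion

An approximately self-consistent network determines a bounded target to an accuracy nearly linear in the consistency error. For the OU process on fine grids, the exact order is $\epsilon\log\log(1/\epsilon)$. Our constants are not optimized, and we make no claim about practical performance.

Three questions remain open: the exact power of the logarithm for VE, the exact rate on coarse grids, and whether a polynomial-time method can attain the dimension-free rate.

## A Calibrated sampling

**Algorithm 1.** Use the parameters (5) and $n=\lceil(K/\epsilon)^4\rceil$.

1. Set $h_1=0$.
2. For $i=1,\dots,n$, draw a fresh pair $(t,y)$ as in (6). Let $g_i$ be the gradient of $h\mapsto\mathbf 1_{|y|\le A}|\mathcal R_h(z(t),y)|^2$ at $h_i$, taken in the mean-zero subspace of $L^2(\gamma)$. Let $h_{i+1}$ be the projection of $h_i-g_i/(6K^2\sqrt n)$ onto $\mathcal H$.
3. Set $\hat h=n^{-1}\sum_{i=1}^nh_i$ and $\rho_w=1+U_w\hat h$.
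4. To sample, draw $y\sim\gamma$ and accept it with probability $\frac12\mathbf 1_{|y|\le A}\,\rho_w(y)$. Repeat until acceptance, and output $F_w(y)$.

Appendix C shows that the iterates have exact finite representations and that the acceptance probability lies in $[0,1]$.

## B Proof of Theorem 2

We allow general input densities, so that the result also serves for Theorem 3. Fix $h\in\mathcal H$, an integer $k\ge1$, and numbers $w,\beta$ with

$$
(C_0\sqrt k\,w)^k\le\beta\le1/8 .
$$

In particular $w\le1/(18\sqrt k)$. Put $\rho_z=1+U_zh$ and $H_z=\rho_z(Y_z)/r_z(Y_z)$. The function $\rho_z$ may take negative values.

**Proposition 1.** *Take a rule of order $k$ whose nodes lie in $[a,w]$ and satisfy the inequality in (3). Let $\mu_j$ be probability measures on $B$ with $\|\mu_j-F_{z_j}\#(\rho_{z_j}\gamma)\|_1\le\beta$. Define $\mathcal E$ by (4), and put $\eta=\epsilon t(a)+\sqrt\beta$. Then, for every probability measure $Q$ on $B$,*

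$$
\mathcal E(P)\le C\sqrt\Lambda\,\eta,\qquad W_2(Q,P)\le C\big(\sqrt\Lambda\,\mathcal E(Q)+\Lambda\eta\big).
$$

Theorem 2 follows by taking $h=0$ and $\beta=(C_0\sqrt kw)^k$, and using $\mathcal E(\hat P_{\rm ex})\le\mathcal E(P)$. If this $\beta$ exceeds $1/8$, the theorem is trivial because $W_2\le2$.

The proposition rests on three lemmas, proved in Section B.1.

**Lemma 1** (polynomial approximation). *There is a random polynomial $\Pi$ of degree less than $k$, with $\Pi(0)=1$, such that $\mathbb E|H_z-\Pi(z)|\le\beta$ for $0\le z\le w$.*

**Lemma 2** (bounded weights). *For $z\le w$, the set $S_z=\{|\rho_z-1|\le\frac12,\ |r_z-1|\le\frac12\}$ satisfies $\int_{S_z^c}|\rho_z|\,d\gamma\le\beta$.*

**Lemma 3** (cancellation). *If $0\le\lambda\le MP$, then $W_2(P,Q)\le2\sqrt{M+1}\,W_2(P+\lambda,Q+\lambda)$.*

*Proof of Proposition 1.* Let $Z_j=\int_{S_{z_j}}\rho_{z_j}d\gamma$. Lemma 2 gives $|Z_j-1|\le\beta$. Define

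$$
\bar H_j=Z_j^{-1}H_{z_j}\mathbf 1\{Y_{z_j}\in S_{z_j}\}.
$$

Then $0\le\bar H_j\le4$, $\mathbb E\bar H_j=1$, and $\mathbb E|\bar H_j-H_{z_j}|\le2\beta$.

Let $\lambda_j$ be the law of $X_*$ under the probability measure $\bar H_j\,d\mathbb P$. Thus $\lambda_j\le4P$. Under the same measure, the law of $F_{z_j}(Y_{z_j})$ has two properties:

- It is within $2\epsilon t(a)$ of $\lambda_j$ in $W_2$, by (3).
- It is within $2\beta$ of $F_{z_j}\#(\rho_{z_j}\gamma)$ in $\|\cdot\|_1$, and hence within $3\beta$ of $\mu_j$.

By (2), $W_2(\mu_j,\lambda_j)\le C\eta$. Form $\lambda^\pm$ from the $\lambda_j$ as in (4). Using (2) again,

$$
W_2(\mu^\pm,\lambda^\pm)\le C\sqrt\Lambda\,\eta. \tag{7}
$$

Since $\sum_jc_j\Pi(z_j)=1$, Lemma 1 gives

$$
\|P+\lambda^--\lambda^+\|_1\le\mathbb E\Big|\sum_jc_j\big(\Pi(z_j)-\bar H_j\big)\Big|\le3\Lambda\beta .
$$

Consequently,

$$
W_2(P+\lambda^-,\lambda^+)\le\sqrt{6\Lambda\beta}. \tag{8}
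$$

Adding the same measure to both arguments cannot increase $W_2$. The triangle inequality along $P+\mu^-,\ P+\lambda^-,\ \lambda^+,\ \mu^+$, together with (7) and (8), proves the first claim.

Along $Q+\lambda^-,\ Q+\mu^-,\ \mu^+,\ \lambda^+,\ P+\lambda^-$, the same bounds give

$$
W_2(Q+\lambda^-,P+\lambda^-)\le\mathcal E(Q)+C\sqrt\Lambda\,\eta .
$$

Since $\lambda^-\le4\Lambda P$, Lemma 3 proves the second claim. ∎

### B.1 Proof of auxiliary lemmas

*Proof of Lemma 1.* The function $\rho_z(y)$ is smooth in $(z,y)$ for $|z|<1$, by its Mehler kernel representation (see Appendix C). By (1), the $k$th derivative of $H_z$ is $D^k(\rho/r)$ evaluated at $(z,Y_z)$, where $D=\partial_z+m_z\cdot\nabla_y$. We bound its expected absolute value for $0\le z\le1/4$.

*Step 1: expansion.* Put $\ell(x)=z\,x\cdot y-z^2|x|^2/2$. A *term* is an expression

$$
\mathsf T=\pm z^p\,r^{-n-1}\int(\partial_z^i\nabla^j\rho)[x_{a_1},\dots,x_{a_j}]\ \prod_{s=1}^l(x_{b_s}\cdot y)\ q(x)\ e^{\ell(x_1)+\dots+\ell(x_n)}\,dP^{\otimes n}.
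$$

Here all indices lie in $\{1,\dots,n\}$, and $q$ is a product of inner products among $x_1,\dots,x_n$, so $|q|\le1$. Give this term the *weight* $k^{i+j+l/2}$. The function $\rho/r$ is a term of weight one, with $n=0$.

We differentiate using

$$
D\ell(x)=x\cdot y-z|x|^2+z\,x\cdot m,\qquad Dr=\int e^{\ell}D\ell\,dP,\qquad m=r^{-1}\int xe^{\ell}\,dP.
$$

Counted with multiplicity, $D\mathsf T$ is a sum of:

- two terms from differentiating $\rho$, each with $k$ times the weight of $\mathsf T$;
- $p$ terms from $z^p$ and $l$ terms from the factors $x_{b_s}\cdot y$, none with larger weight;
- $3n$ terms from the exponential and $3(n+1)$ from $r^{-n-1}$, each with at most $\sqrt k$ times the weight.

Each differentiation raises $p$ and $i+j+l$ by at most one, and $n$ by at most two. During the first $k$ differentiations, the last two groups therefore contain at most $14k$ terms. It follows that $D^k(\rho/r)$ is a sum of terms with $i+j+l\le k$ and total weight at most $(16k^{3/2})^k$.

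*Step 2: size of a term.* Use the Hilbert–Schmidt norm on tensors, and let $\langle\cdot\rangle$ denote the average over $x$ drawn from $r^{-1}e^{\ell}P$. Hölder's inequality gives

$$
\mathbb E|\mathsf T(z,Y_z)|=\int r|\mathsf T|\,d\gamma\le\|\partial_z^i\nabla^j\rho\|_{L^2(\gamma)}\ \big\|\langle|x\cdot y|^l\rangle\big\|_{L^2(\gamma)}.
$$

For the first factor, write the Hermite expansion $\rho_z=\sum_\nu z^\nu u_\nu$, where $\sum_\nu\|u_\nu\|^2\le5$. The tensors $\nabla^ju_\nu$ are mutually orthogonal, with squared norms $j!\binom\nu j\|u_\nu\|^2$. For $\nu\ge i$ and $z\le1/4$,

$$
i!\binom\nu i z^{\nu-i}\Big(j!\binom\nu j\Big)^{1/2}\le i!\,j!\,4^\nu z^{\nu-i}\le4^ik^{i+j}.
$$

So the first factor is at most $\sqrt5\,4^kk^{i+j}$.

For the second factor, the Cauchy–Schwarz and Jensen inequalities give

$$
\big\|\langle|x\cdot y|^l\rangle\big\|_{L^2(\gamma)}^4\le\int r\,\langle|x\cdot y|^{4l}\rangle\,d\gamma\ \int r^{-1}d\gamma .
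$$

The first integral equals $\mathbb E|X\cdot(zX+G)|^{4l}$, which is at most $(3\sqrt k)^{4l}$. Jensen's inequality gives $r_z(y)\ge\exp(z\,y\cdot\mathbb EX-z^2/2)$, so the second integral is at most $e^{z^2}\le2$. Hence $\mathbb E|\mathsf T|$ is at most $5\cdot12^k$ times the weight of $\mathsf T$.

*Step 3: Taylor's formula.* We have shown that $\mathbb E|\partial_z^kH_z|\le5(192k^{3/2})^k$. Let $\Pi$ be the Taylor polynomial of $H$ at zero of degree $k-1$. Then $\Pi(0)=H_0=1$. The integral form of the remainder and $k!\ge(k/e)^k$ give

$$
\mathbb E|H_z-\Pi(z)|\le5(192e\sqrt k\,z)^k\le\beta,
$$

provided $C_0\ge960e$. ∎

*Proof of Lemma 2.* Gaussian hypercontractivity (Nelson, 1973) states that $\|U_{1/\sqrt{p-1}}\,g\|_{L^p(\gamma)}\le\|g\|_{L^2(\gamma)}$ for $p\ge2$. Take $p=2k$. Since $h$ has mean zero,

$$
\|U_zh\|_{L^{2k}}\le\|U_{z\sqrt{2k-1}}\,h\|_{L^2}\le2z\sqrt{2k}.
$$

Thus $\gamma(|\rho_z-1|>\frac12)\le(4z\sqrt{2k})^{2k}$. The same bound holds for $r_z$, because $h_*\in\mathcal H$. By Cauchy–Schwarz,

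$$
\int_{S_z^c}|\rho_z|\,d\gamma\le\sqrt{10}\,(4z\sqrt{2k})^k\le(18\sqrt k\,z)^k\le\beta. \qquad∎
$$

*Proof of Lemma 3.* Pass from $(M+1)P$ to $(M+1)Q$ through $Q+MP$. This gives

$$
\sqrt{M+1}\,W_2(P,Q)\le W_2(P+MP,\,Q+MP)+\sqrt M\,W_2(P,Q).
$$

Since $MP-\lambda\ge0$, the first term on the right is at most $W_2(P+\lambda,Q+\lambda)$. Rearrange, and use $(\sqrt{M+1}-\sqrt M)^{-1}\le2\sqrt{M+1}$. ∎

## C Proof of Theorem 3

Write $B_s$ for the closed ball of radius $s$ about the origin.

**Kernel estimates.** The operator $U_q$ has the Mehler kernel

$$
M_q(y,y')=(1-q^2)^{-d/2}\exp\Big(\frac{2q\,y\cdot y'-q^2(|y|^2+|y'|^2)}{2(1-q^2)}\Big)
$$

with respect to $\gamma$. Put $\kappa_{z,y}=M_z(y,\cdot)-1$. With $(\cdot,\cdot)$ denoting the inner product of $L^2(\gamma)$,

$$
\rho_z(y)=1+(h,\kappa_{z,y}),\qquad(\kappa_{z,y},\kappa_{z',y'})=M_{zz'}(y,y')-1. \tag{9}
$$

Let $z\le w$, $y\in B_A$ and $q=z^2$. Since $d\le A^2$ and $wA=c_0$,

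$$
M_q(y,y)=(1-q^2)^{-d/2}e^{q|y|^2/(1+q)}\le e^{2c_0^2}.
$$

For small $c_0$ this gives $\|\kappa_{z,y}\|\le1/4$. For a unit vector $u$, differentiating (9) in $y$ and $y'$ gives

$$
\|\partial_u\kappa_{z,y}\|^2=M_q(y,y)\Big(\frac q{1-q^2}+\frac{q^2(u\cdot y)^2}{(1+q)^2}\Big)\le2z^2 .
$$

Therefore, for every $h\in\mathcal H$,

$$
\tfrac12\le\rho_z\le\tfrac32,\qquad|\nabla\rho_z|\le3z\qquad\text{on }[0,w]\times B_A. \tag{10}
$$

**Optimization.** We have $\nabla r_z=z\,r_zm_z$. Hence $\mathcal R_{h_*}/r_z$ is the time derivative of the network along the true flow. By Assumption 2 and Fatou's lemma, this derivative has second moment at most $\epsilon^2$ under $r_z\gamma$. Applying (10) to $h_*$ gives $\mathcal L(h_*)\le\frac32\epsilon^2$.

On $[a,w]\times B_A$, the kernel estimates give $|\mathcal R_h|\le3K$ for $h\in\mathcal H$. They also bound the operator norm of the linear part of $h\mapsto\mathcal R_h$ by $2K$. Thus $\|g_i\|\le12K^2$.

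We use the standard bound for projected stochastic gradient descent on a convex function (Nemirovski et al., 2009), whose proof holds in any Hilbert space. Suppose the gradients are unbiased with norm at most $g$, the starting point is within $\delta$ of a feasible comparator, and the step size is $\delta/(g\sqrt n)$. Then the averaged iterate has expected excess loss at most $\delta g/\sqrt n$. Here this gives

$$
\mathbb E\,\mathcal L(\hat h)\le\tfrac32\epsilon^2+24K^2/\sqrt n\le26\epsilon^2. \tag{11}
$$

**Cost.** When $|y|\le A$, the gradient is

$$
g_i=2\dot z\big[(\mathcal R\cdot\partial_zF_z)\,\kappa_{z,y}+z^{-1}\partial_u\kappa_{z,y}\big],\qquad \mathcal R=\mathcal R_{h_i}(z,y),\quad u=(\nabla F_z)^{\top}\mathcal R .
$$

Projection onto $\mathcal H$ is a rescaling. So each iterate is a combination of at most $2n$ kernel functions and directional derivatives of kernel functions. By (9), each inner product between them costs $O(d)$ operations, and so does its gradient in $y$.

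Evaluating $\rho_z$ and $\nabla\rho_z$, and updating $\|h_i\|$, therefore costs $O(nd)$. By (10), the rejection step is valid and accepts with probability at least $\gamma(B_A)/4\ge1/8$.

**Small loss implies a good sampler.** Fix $h\in\mathcal H$ and set $v_z=\nabla\rho_z/(z\rho_z)$. Since $\rho_0=1$, this field is smooth on $[0,w]\times B_A$. By (10), $|v_z|\le6$ there. The Hermite expansion gives $z\,\partial_z\rho_z=-(\Delta-y\cdot\nabla)\rho_z$. This is the continuity equation

$$
\partial_z(\rho_z\gamma)+\operatorname{div}(v_z\rho_z\gamma)=0 .
$$

Let $\Psi_z$ be the flow of $v$ started at $z=0$. Since $6w<1$, it is defined on $B_{A-1}$ for $z\le w$. Running it forward and backward shows that $B_{A-2}\subset\Psi_z(B_{A-1})\subset B_A$. It carries the restriction of $\gamma$ to $B_{A-1}$ onto the restriction of $\rho_z\gamma$ to $\Psi_z(B_{A-1})$.

Put $\beta=5e^{-k}\le5\epsilon^2$. For small $c_0$ and $\epsilon$, we have $(C_0\sqrt kw)^k\le\beta\le1/8$. Gaussian concentration gives $\gamma(B_{A-2}^c)\le e^{-2k}$, so $\int_{B_{A-2}^c}|\rho_z|\,d\gamma\le\sqrt5\,e^{-k}$. Hence, for any Borel set between $B_{A-2}$ and $B_A$, the normalized restriction of $\rho_z\gamma$ to that set is within $\beta$ of $\rho_z\gamma$ in $\|\cdot\|_1$.

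Let $\xi\sim\gamma(\cdot\mid B_{A-1})$, and let $\mu_z$ be the law of $F_z(\Psi_z(\xi))$. Let $\hat P_h$ be the output law of step 4 when run with $h$. The preceding paragraph shows that

$$
\|\mu_z-F_z\#(\rho_z\gamma)\|_1\le\beta,\qquad\|\hat P_h-\mu_w\|_1\le2\beta .
$$

The $t$-derivative of $F_z(\Psi_z(\xi))$ is $\mathcal R_h/\rho_z$ evaluated at $\Psi_z(\xi)$. By (10) and $\gamma(B_{A-1})\ge1/2$, its second moment is at most $4\int_{B_A}|\mathcal R_h|^2d\gamma$. Integrating in $t$ and applying Cauchy–Schwarz yields

$$
W_2(\mu_z,\mu_w)\le2\,t(a)\sqrt{\mathcal L(h)},\qquad a\le z\le w. \tag{12}
$$

Lemma 6 provides a rule of order $k$ with nodes in $\{a,2a,\dots,w\}$ and $\Lambda\le2$. Under Assumption 2, the inequality in (3) holds at all these nodes. Apply Proposition 1 with $\mu_j=\mu_{z_j}$ and $Q=\mu_w$.

If every $\mu_{z_j}$ were replaced by $\mu_w$, the two arguments of $\mathcal E(Q)$ would coincide, because $\sum_jc_j=1$. So (2) and (12) give $\mathcal E(Q)\le Ct(a)\sqrt{\mathcal L(h)}$. We conclude that

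$$
W_2(\hat P_h,P)\le C\Big(t(a)\big(\epsilon+\sqrt{\mathcal L(h)}\big)+\epsilon\Big)\qquad\text{for every }h\in\mathcal H .
$$

Take $h=\hat h$ and use (11). ∎

## D Proof of Theorem 4

It suffices to treat $d=1$. In higher dimension, place the targets on the first axis and let the network ignore the other coordinates. It also suffices to verify Assumption 2 with $C\epsilon$ in place of $\epsilon$, since we can then rescale $\epsilon$. Let $\phi$ be the standard normal density.

**Lemma 4** (the perturbation). *There is an odd, $\epsilon$-Lipschitz function $\psi$ on $\mathbb R$, supported in $\{\frac34\le|x|\le1\}$, such that*

$$
0\le|\dot z|\int x\,\psi(x)\,\phi(zx)\,dx\le C\epsilon^2\,t(z)\qquad\text{for all }z>0 .
$$

*Moreover, $\int_0^1\psi\ge c\epsilon^2\log^2L$ for OU, and $\int_0^1\psi\ge c\epsilon^2L$ for VE.*

**The targets.** Let $P$ be uniform on $I=[-1,-\frac12]\cup[\frac12,1]$, and let $Q=(1+\psi)P$. Since $\psi$ is odd and $|\psi|\le\epsilon$, this is a probability measure. Every coupling moves mass at least $\int_0^1\psi$ across a gap of length one. Thus $W_2^2(P,Q)\ge\int_0^1\psi$, which is the claimed separation.

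**The network.** Define

$$
g_z(y)=\int_I\phi(y-zx)\,dx,\qquad V_z(y)=\int_0^yg_z,\qquad b=\epsilon^2t(z)^2,
$$

$$
F_z(y)=V_z(y)+\tfrac12\tanh\big(V_z(y)/b\big).
$$

Here $V_z+\frac12$ is the distribution function of $zX+G$ under $P$. The network is smooth and takes values in $[-1,1]$.

Let $\langle\cdot\rangle$ be the posterior average under $P$ given $y$, let $m=\langle x\rangle$, and put

$$
\Gamma_z(y)=g_z(y)\,\langle(x-m)\psi(x)\rangle .
$$

**Lemma 5** (flux bound). *For all $z>0$ and all $y$,*

$$
|\dot z\,\Gamma_z(y)|\le C\min\{\epsilon,\ \epsilon^2t(z)+\epsilon|V_z(y)|\}.
$$

**Self-consistency.** Let $V$ denote the value of $V_z$ along a trajectory of either flow. Since $\partial_zV_z=-g_zm$, the value $V$ is constant along the flow of $P$. The posterior mean under $Q$ is $\langle x(1+\psi)\rangle/\langle1+\psi\rangle$. So along the flow of $Q$,

$$
\frac{dV}{dt}=\frac{\dot z\,\Gamma_z}{1+\langle\psi\rangle}.
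$$

For both flows, Lemma 5 gives $|dV/dt|\le C\min\{\epsilon,\epsilon^2t+\epsilon|V|\}$.

Under $P$, the variable $V$ is uniform on $(-\frac12,\frac12)$. Since $Q\le2P$, its density under $Q$ is at most two. With $S=V/b$, both flows therefore satisfy

$$
\|\operatorname{sech}^2S\|_{L^2}+\|S\operatorname{sech}^2S\|_{L^2}\le C\sqrt b .
$$

Differentiating the network along a trajectory gives

$$
\frac{dF}{dt}=-\frac{S\operatorname{sech}^2S}{t}+\Big(1+\frac{\operatorname{sech}^2S}{2b}\Big)\frac{dV}{dt}.
$$

Using also $|S|\operatorname{sech}^2S\le1$, we obtain

$$
\Big\|\frac{dF}{dt}\Big\|_{L^2}\le C\Big(\frac{\sqrt b}t+\epsilon+\frac{\epsilon^2t}{\sqrt b}+\epsilon\Big)\le C\epsilon .
$$

Minkowski's inequality gives the increment bound of Assumption 2 for all $t,t'>0$.

It remains to check time zero. As $z\to\infty$, the function $x\mapsto V_z(zx)+\frac12$ converges uniformly to the distribution function of $P$. Along either flow, $V$ thus converges in probability to $X_*-\frac12\operatorname{sign}X_*$. This limit is almost surely nonzero and has the sign of $X_*$. Since $b\to0$ and the network is bounded, its value converges to $X_*$ in $L^2$. The increment bound therefore extends to $t'=0$. ∎

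### D.1 Proof of auxiliary lemmas

*Proof of Lemma 4.* For $s\ge1$, put $\omega(s)=s\log(2s)$ for OU and $\omega(s)=s^3$ for VE. In both cases $\omega(s)/s$ is nondecreasing and $\omega(s)/s^3$ is nonincreasing. The formulas of Section 2 give

$$
\frac{t(z)}{|\dot z|}\ge c\,\omega(1/z)\quad(z\le1),\qquad\frac{t(z)}{|\dot z|}\ge c\,z^{-5}\quad(z\ge1). \tag{13}
$$

*Step 1: a polynomial.* Let $N$ be the largest power of two with $N^2\le L/4$. The Jackson kernel

$$
J_n(\cos\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^4
$$

is a polynomial of degree $2n-2$ in $\xi=\cos\theta$. With $u=\sqrt{(1-\xi)/2}$, it satisfies $0\le J_n\le\min\{1,(nu)^{-4}\}$. It also satisfies $J_n\ge(2/\pi)^4$ when $nu\le1$. Define

$$
p=\sum_{s\in\{1,2,4,\dots,N/2\}}\omega(s)\,J_{Ns},\qquad\xi_z=e^{-z^2/(8N^2)} .
$$

The degree of $p$ is at most $N^2$. At $\xi=\xi_z$ we have $\min(z,1)/(6N)\le u\le z/(4N)$. Hence

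$$
c\sum_s\omega(s)\mathbf 1_{z\le1/s}\ \le\ p(\xi_z)\ \le\ C\sum_s\omega(s)\min\{1,(s\min(z,1))^{-4}\}. \tag{14}
$$

Let $z\le1$. By the monotonicity properties of $\omega$, a summand on the right is at most $sz\,\omega(1/z)$ when $s\le1/z$, and at most $(sz)^{-1}\omega(1/z)$ otherwise. Summing these geometric series gives

$$
0\le p(\xi_z)\le C\omega(1/z)\quad(z\le1),\qquad0\le p(\xi_z)\le C\quad(z\ge1). \tag{15}
$$

On $[-1,1]$ we have $|p|\le CN^3$. Bernstein's growth inequality states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, is bounded by $(1+\sqrt2)^n$ on the unit circle (see Borwein and Erdélyi, 1995). By Cauchy's formula, the coefficients $p_i$ of $p$ satisfy

$$
\sum_i|p_i|\le CN^35^{N^2}\le CL^{3/2}\epsilon^{-1/2}. \tag{16}
$$

*Step 2: the perturbation.* Fix a smooth probability density $\chi$ supported in $[\frac9{32},\frac38]$, and set

$$
\psi(x)=\epsilon^2\operatorname{sign}(x)\sum_{i=0}^{N^2}p_i\,\chi\Big(\frac{x^2}2-\frac i{8N^2}\Big).
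$$

This function is odd and has the required support. By (16), its Lipschitz constant is at most $C\epsilon^{3/2}L^{3/2}\le\epsilon$.

Substituting $\zeta=x^2/2$ gives

$$
\int x\psi(x)\phi(zx)\,dx=\sqrt{2/\pi}\ \epsilon^2\,p(\xi_z)\int e^{-\zeta z^2}\chi(\zeta)\,d\zeta .
$$

The last integral lies between $e^{-z^2/2}$ and $e^{-z^2/4}$. Together with (13) and (15), this proves the first claim.

Finally, $\int_0^\infty x\phi(zx)\,dz=\frac12\operatorname{sign}x$. By Fubini's theorem and (14),

$$
\int_0^1\psi=\int_0^\infty\!\!\int x\psi(x)\phi(zx)\,dx\,dz\ge c\epsilon^2\sum_s\frac{\omega(s)}s .
$$

The sum is at least $c\log^2N$ for OU and at least $cN^2$ for VE. Since $N\asymp\sqrt L$, the lemma follows. ∎

*Proof of Lemma 5.* For both processes, $|\dot z|\le z+z^3$. Let $\operatorname{Var}$ be the posterior variance of $x$. Since $\psi$ is $\epsilon$-Lipschitz, $|\Gamma_z|\le\epsilon\,g_z\operatorname{Var}$. We have $g_z\operatorname{Var}\le1$, and also

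$$
g_z\operatorname{Var}\le\int_{\mathbb R}(x-y/z)^2\phi(y-zx)\,dx=z^{-3}.
$$

Thus $|\dot z\,\Gamma_z|\le2\epsilon$, which is the first bound.

For the second bound we may take $y\ge0$, by symmetry. If $y\ge1+5z/8$, then

$$
V_z(y)\ge P([\tfrac12,\tfrac58])\,\gamma([0,1])\ge c,
$$

and the first bound implies the second.

Suppose instead that $0\le y\le1+5z/8$. For $x\in[\frac34,1]$ and $x'\in[\frac58,\frac{11}{16}]$,

$$
\log\frac{\phi(y-zx)}{\phi(y-zx')}=z(x-x')\Big(y-z\,\frac{x+x'}2\Big)\le z-\frac{z^2}{256}.
$$

Also $\phi(y+zx)\le\phi(y-zx)$. Hence $\langle|\psi|\rangle\le8\epsilon\,e^{z-z^2/256}$.

Since $\partial_ym=z\operatorname{Var}$, throughout this range of $y$ we have

$$
|\partial_y\Gamma_z|=g_z\,\big|\big\langle[(x-m)(zx-y)-z\operatorname{Var}]\,\psi\big\rangle\big|\le5(1+z)\,g_z\,\langle|\psi|\rangle .
$$

Therefore $|\dot z\,\partial_y\Gamma_z|\le C\epsilon\,g_z$. Integrating from $0$ to $y$ gives

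$$
|\dot z\,\Gamma_z(y)|\le|\dot z\,\Gamma_z(0)|+C\epsilon V_z(y).
$$

At $y=0$ we have $m=0$, so Lemma 4 bounds the first term by $C\epsilon^2t(z)$. ∎

## E Technical lemma and proof of the corollaries

**Lemma 6** (well-conditioned rules). *Let $a=w/(8k^2)$. Suppose a finite set $Z\subset[a,w]$ meets every closed subinterval of $[a,w]$ of length $a$. Then there is a rule of order $k$ with nodes in $Z$ and $\Lambda\le2$.*

*Proof.* Let $p$ have degree less than $k$, and let $\|p\|$ be its supremum norm on $[0,w]$. Markov's inequality states that $\|p'\|\le2k^2\|p\|/w$ (Borwein and Erdélyi, 1995). Every point of $[0,w]$ is within $2a$ of $Z$, so $\|p\|\le\max_Z|p|+\frac12\|p\|$.

Thus $p|_Z\mapsto p(0)$ is a well-defined linear functional of norm at most two on a subspace of $\ell^\infty(Z)$. A Hahn–Banach extension supplies the weights. ∎

*Proof of Corollaries 1 and 2.* The lower bounds follow from Theorem 4. The statements about Algorithm 1 follow from Theorem 3, since $1/a=O(L^2\sqrt{d+L})$ in (5). For the remaining bounds, we choose rules with $\Lambda\le C$ for which term (ii) of Theorem 2 is at most $\epsilon$.

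*Fine grids.* Take $k=\lceil2L\rceil\le3L$, $w=1/(eC_0\sqrt k)$ and $a=w/(8k^2)$. On $[a,w]$ we have $|\dot z|\le2w$. A subinterval of length $a$ therefore spans a time of at least $1/(16k^2)\ge\Delta\tau$, and so contains a training level. Lemma 6 applies. Since $1/a=O(L^{5/2})$, the time $t(a)$ is $O(\log L)$ for OU and $O(L^{5/2})$ for VE.

*VE with $\Delta\tau\le1$.* Keep $k=\lceil2L\rceil$, and take $w=1/(eC_0k^2)$ and $a=w/(8k^2)$. A subinterval of length $a$ spans a time of at least $a/w^2\ge1$. Lemma 6 applies, and $t(a)=O(L^4)$.

*OU with $\Delta\tau\le1$.* Take $k=\lceil\sqrt{2L}\rceil$ and $w=e^{-k}/(C_0\sqrt k)$. For $0\le j<k$, choose a grid time in $[t(w)+2j,\,t(w)+2j+1]$, and let $z_j$ be its level. Since $|\dot z|\ge z$, we have $z_{j+1}\le z_j/e$. The Lagrange weights $c_j=\prod_{i\ne j}(1-z_j/z_i)^{-1}$ form a rule of order $k$, and

$$
|c_j|\le(e-1)^{-(k-1-j)}\prod_{n\ge1}(1-e^{-n})^{-1}.
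$$

Hence $\Lambda\le C$. The largest time used is at most $t(w)+2k=O(\sqrt L)$. ∎
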